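# Two Registers and Addition Make Equivalence Queries Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learning of register automata relies on a teacher who answers equivalence queries. We show that these queries are undecidable for deterministic automata with two registers over the integers or the rationals. This holds without constants and with $a+b=c$ as the only relation, where variables may repeat. Consequently, no computable function of the target's size gives a sufficient depth for testing a hypothesis. For deterministic automata with one register and no constants, equivalence is decidable, even with order. The lower bound simulates counter machines by addition, subtraction, halving, and one final test, and it works in every base. It follows that membership in rational subsets of $\mathrm{SL}_2(\mathbb Z[1/q])$ is undecidable for every prime $q$. More generally, we prove a dichotomy that Diekert, Potapov, and Semukhin suggested for finitely generated groups between $\mathrm{SL}_2(\mathbb Z)$ and $\mathrm{GL}_2(\mathbb Q)$.

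## 1 Introduction

The $SL^*$ algorithm of Cassel, Howar, Jonsson, and Steffen [2] learns register automata over a chosen data theory from tree queries and equivalence queries. Its authors ask for which relations and operations these queries are decidable. Their implementation approximates an equivalence query by exploring all action sequences up to some depth. One would like to replace this by an exact procedure, or at least to compute a sufficient depth from the size of the target.

This is impossible with addition, two registers, and the constant 1, since the registers can then act as counters. It is also impossible with three registers, since one of them can hold a unit. However, the Fibonacci counter among the benchmarks of [2] uses sums with two registers and no constants. In that setting, guards are invariant under positive scaling, so the memory is essentially one rational number, the ratio of the registers. There is not even a spare register in which to prepare a multiplication by three.

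In this paper, we show that equivalence queries are nevertheless undecidable for deterministic two-register automata with addition and no constants (Theorem 2). We use guards as formally defined in [2], which include $p+p=x$. Order is not needed, and the hypothesis can be the automaton that rejects everything. For deterministic automata without constants, the number of registers is optimal (Theorem 3). The construction also determines which finitely generated groups between $\mathrm{SL}_2(\mathbb Z)$ and $\mathrm{GL}_2(\mathbb Q)$ have decidable rational subset membership (Theorem 4).

**Illustrating example.** We store a number $k$ as the pair $(x,y)=(2^k,1)$. Write $A_{\pm1}$ for $x:=x\pm y$, $B_{\pm1}$ for $y:=y\pm x$, and $S$ for $x:=x/2$. The following execution turns $k=6$ into $k=3$.

$$
\begin{aligned}
(64,1)&\xrightarrow{B_1S^3B_1S^3}(1,73)\xrightarrow{A_{-1}S^3}(-9,73)\xrightarrow{A_1}(64,73)\\
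&\xrightarrow{B_{-1}S^6}(1,9)\xrightarrow{A_{-1}S^3}(-1,9)\xrightarrow{A_1B_{-1}}(8,1).
\end{aligned}
$$

The first arrow writes $73=1001001_2$ into $y$, guessing the position of the middle digit. Because the guess is right, the next two arrows restore $x=64$. Had we written $67=1000011_2$, they would have produced $x=34$, and any positive even number of halvings would have left a fraction.

**Main ideas.** The proof has three ingredients. First, we arrange that a fraction, once created, can never be repaired. A single test at the end then certifies that all divisions were exact. Second, the periodic expansion of $1/(1-2^k)$ lets us count through $k$ without losing it. This gives increments and congruence tests. Third, the check in the example extends to any fixed number of equally spaced digits. This lets us multiply $k$ by fractions smaller than one, which suffices to simulate a counter machine.

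**Related work.** The query bounds of [2] were improved by Dierl et al. [6]. Both papers count calls to a given teacher, whereas our result concerns whether the teacher can be implemented. Chen et al. [3] obtain decidable equivalence for deterministic automata with linear arithmetic by keeping the arithmetic out of the guards. For integer registers with affine updates, reachability is undecidable with two registers [11] and PSPACE-complete with one (see [7]). Those models have constants.

The closest result is the recent theorem of Quartz, Shevchenko, De Sterck, and Liu [10] that mortality is undecidable for $2\times2$ integer matrices. It gives undecidability for two variables under arbitrary linear updates. That alone does not settle our question. An invertible update defined by one equation $a+b=c$ has determinant $\pm1$, $\pm2$, or $\pm\frac12$, so only the prime 2 is available to us.

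To our knowledge, undecidability was not known under a restriction to one prime, and neighboring problems are decidable. Mortality is decidable for integer matrices with determinants $0,\pm1$ [9]. Rational subset membership is decidable in the group of maps $\xi\mapsto q^i\xi+c$ with $i\in\mathbb Z$ and $c\in\mathbb Z[1/q]$ [1]. Diekert, Potapov, and Semukhin [5] suggested the criterion in Theorem 4 and supplied its decidable half.

We borrow the encoding of counters as prime exponents from Minsky [8], and computation by fractions from Conway [4]. Making a wrong guess irreparable is also a known device, used for example in [7].

**Outline.** Sec. 2 fixes notation. Sec. 3 shows how one test enforces exact division, and Sec. 4 simulates counter machines. Sec. 5 treats equivalence queries, and Sec. 6 treats matrix groups. Sec. 7 concludes.

## 2 Preliminaries

**Theories.** The data domain $\mathcal D$ is $\mathbb Z$ or $\mathbb Q$. We consider the theories $\langle\mathcal D,\{+\}\rangle$ and $\langle\mathcal D,\{=,<,+\}\rangle$, where $+$ is the ternary relation $a+b=c$. Neither has constants.

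**Register automata.** We use the model of [2]. A *data word* is a sequence of symbols $\alpha(d)$, where $\alpha$ belongs to a finite set of actions and $d\in\mathcal D$. A *register automaton* (RA) has finitely many locations, each accepting or rejecting and each with a finite set of registers. The initial location has no registers.

A transition carries an action, a guard, and an assignment. The guard is a conjunction of possibly negated relations applied to the registers and the current data value $p$. The assignment fills each register of the target location with $p$ or with an old register value.

An RA is *deterministic* if exactly one transition is enabled for each location, valuation, and input symbol. It is an *$r$-register* RA if no location has more than $r$ registers. An *equivalence query* asks whether a hypothesis RA and a target RA accept the same data words.

**Programs.** Fix an integer $N\ge2$. Register automata will need only $N=2$. We use the following *instructions* on pairs $(x,y)\in\mathbb Q^2$:

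$$
\begin{aligned}
A_a&:\ x:=x+ay &&(a=\pm1),\\
B_b&:\ y:=y+bx &&(b\in\{1,-1,-N\}),\\
S&:\ x:=x/N.
\end{aligned}
$$

A word of instructions is executed from left to right and defines an invertible linear map. A *program* is a regular set of such words. For $k\ge1$, let $z_k=(N^k,1)$.

**Definition 1.** An execution from $z_k$ is *exact* if $x$ is an integer divisible by $N$ whenever a $B$ or an $S$ is about to be executed. A program $P$ *computes* a partial function $\varphi$ on the positive integers if, for every $k$,

- some word of $P$ has an exact execution from $z_k$ if and only if $\varphi(k)$ is defined, and
- every such execution ends in $z_{\varphi(k)}$. □

Throughout an exact execution, $x$ and $y$ are integers and $y\equiv1\pmod N$. Concatenating programs composes the functions they compute.

## 3 Exact Executions

In this section, we show that exactness can be checked at the end of an execution, and that it determines how often loops are taken.

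**The final test.** Let $w$ be a word in which no $B$ is directly followed by an $A$. Suppose that $w$ maps $z_1$ to a rational multiple of $z_k$. Starting from $z_k$, undo the instructions of $w$ from right to left. We claim that $x$ and $y$ remain coprime integers with $y\equiv1\pmod N$.

- Undoing $A_a$ changes neither $y$ nor $\gcd(x,y)$.
- Undoing $S$ multiplies $x$ by $N$, which is coprime to $y$.
- When $B_b$ is undone, $N$ divides $x$. Indeed, this $B_b$ is followed by zero or more $B$'s, which leave $x$ unchanged, and then by an $S$ or the end of $w$. Hence $y\bmod N$ and $\gcd(x,y)$ are unchanged.

We arrive at a coprime integer pair proportional to $z_1$, which must be $\pm z_1$. By linearity, the forward execution from $z_1$ visits the same pairs, up to a common sign. In each pair that precedes a $B$ or an $S$, the entry $x$ is divisible by $N$. This proves our first lemma.

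**Lemma 1.** Let $w$ contain no $B$ directly followed by an $A$. If $w$ maps $z_1$ to a rational multiple of some $z_k$, then its execution from $z_1$ is exact. □

**Sweeps.** For a nonzero integer $x$, let $v(x)$ be the largest $t$ such that $N^t$ divides $x$. If $x$ is a signed sum of distinct powers of $N$, then $v(x)$ is the least exponent in the sum.

A *sweep* is a factor consisting of $B$'s and $S$'s that is followed by an $A_a$ and then by a $B$ or an $S$. Suppose that a sweep in an exact execution starts with $x=x_0\ne0$ and contains $t$ occurrences of $S$. It ends with the integer $x_0/N^t$. The instruction after $A_a$ requires $N$ to divide $x_0/N^t+ay$. Since $y\equiv1$ and $a=\pm1$, the integer $x_0/N^t$ is not divisible by $N$. We obtain the following.

**Lemma 2.** In an exact execution, a sweep that starts with $x\neq0$ contains exactly $v(x)$ occurrences of $S$. □

## 4 Computing with the Exponent

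We now build programs that operate on $k$, and combine them to simulate a counter machine.

**Tests and increments.** For an ultimately periodic set $K$ of positive integers, define

$$
\mathit{Test}_K=B_{-1}\,\{S^t:t\in K\}\,A_{-1}B_1,
\qquad
\mathit{Inc}=B_{-N}\,S^+A_{-1}B_1 .
$$

By Lemma 2, an exact execution of either program from $z_k$ uses $S$ exactly $k$ times. With $i=0$ for the test and $i=1$ for the increment, it must therefore be

$$
z_k\to(N^k,1-N^{k+i})\xrightarrow{S^k}(1,1-N^{k+i})\xrightarrow{A_{-1}}(N^{k+i},1-N^{k+i})\xrightarrow{B_1}z_{k+i}.
$$

This execution is indeed exact.

**Lemma 3.** $\mathit{Test}_K$ computes the identity restricted to $K$, and $\mathit{Inc}$ computes $k\mapsto k+1$. □

**Cutting the exponent.** Fix $j\ge2$. The next program divides $k$ into $j$ equal parts and discards one. Let $T=S(S^j)^*$, so that every word of $T$ has length $1$ modulo $j$. Define

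$$
\mathit{Cut}_j=
\underbrace{(B_1T)^j}_{1}A_{-1}\,
\underbrace{S^+}_{2}A_1\,
\underbrace{B_{-1}TT(B_{-1}T)^{j-2}}_{3}A_{-1}\,
\underbrace{T^{j-1}}_{4}A_1B_{-1}.
$$

The four marked factors are sweeps. Different copies of $T$ may contribute words of different lengths. We follow an arbitrary exact execution from $z_k$, applying Lemma 2 to each sweep. All congruences in this analysis are modulo $j$.

*Sweep 1 guesses the parts.* It contains $k$ occurrences of $S$. Let $e_h$ count those in its last $h$ copies of $T$. Then

$$0=e_0<e_1<\dots<e_j=k,\qquad e_h\equiv h .$$

The instructions $B_1$ are executed at $x=N^{e_j},\dots,N^{e_1}$. After the following $A_{-1}$, we have

$$y=\sum_{h=0}^{j}N^{e_h},\qquad x=1-y .$$

*Sweep 2 compares them.* It contains $v(x)=e_1$ occurrences of $S$. After the following $A_1$, the value of $y$ is unchanged and

$$
x=y-\sum_{h=1}^{j}N^{e_h-e_1}
=N^k+\sum_{h=1}^{j-1}\bigl(N^{e_h}-N^{e_{h+1}-e_1}\bigr). \tag{1}
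$$

*Sweep 3 checks the comparison and erases digits.* It contains $j$ copies of $T$, so the number in (1) satisfies $v(x)\equiv0$. Both exponents in the $h$-th bracket are smaller than $k$ and congruent to $h$.

Suppose that some bracket is nonzero. After the zero brackets are deleted, all exponents in (1) are distinct, and the least one lies in a bracket. Then $v(x)\not\equiv0$, a contradiction. Hence all brackets vanish. With $g=e_1$, we get

$$e_h=hg,\qquad k=jg,\qquad g\equiv1,\qquad x=N^k .$$

The first $B_{-1}$ of the sweep thus removes $N^k$ from $y$. The others subtract $N^{d_{j-2}},\dots,N^{d_1}$, where $d_h\equiv h$ counts the $S$'s in the last $h$ copies of $T$ in this sweep. After the following $A_{-1}$, we have

$$
y=1+N^{(j-1)g}+\sum_{h=1}^{j-2}\bigl(N^{hg}-N^{d_h}\bigr),\qquad x=1-y. \tag{2}
$$

*Sweep 4 checks the erasure.* Its form gives $v(x)\equiv j-1$. Both exponents in the $h$-th bracket of (2) are congruent to $h$.

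Suppose that some bracket is nonzero. After the zero brackets are deleted, the exponents in $y-1$ are distinct. One of them is $hg<(j-1)g$, so the least one lies in a bracket. It is congruent to one of $1,\dots,j-2$, a contradiction. Hence the sweep starts from

$$(-N^{(j-1)g},\,1+N^{(j-1)g}).$$

It takes $x$ to $-1$, and the final $A_1B_{-1}$ produces $z_{(j-1)g}$.

Conversely, let $k=jg$ with $g\equiv1$. Choose $S^g$ for every copy of $T$ and for $S^+$. All brackets in (1) and (2) then vanish. In sweeps 1 and 3, every instruction is executed with $x=N^i$ for some $i\ge1$. Sweeps 2 and 4 divide exactly $v(x)$ times. The last $B_{-1}$ is executed at $x=N^{(j-1)g}$. Thus the execution is exact, and we have proved the following.

**Lemma 4.** $\mathit{Cut}_j$ computes the function $jg\mapsto(j-1)g$, defined exactly for the integers $g\ge1$ with $g\equiv1\pmod j$. □

**Fractions.** Let $\mathit{Mul}_j=\mathit{Inc}^{\,j}\,\mathit{Cut}_j\,S^{j-1}$. The number $k+j$ lies in the domain of Lemma 4 exactly when $j^2\mid k$. In that case, $\mathit{Cut}_j$ leaves the exponent $k(j-1)/j+(j-1)$. Hence $\mathit{Mul}_j$ computes $k\mapsto k(j-1)/j$ on the positive multiples of $j^2$.

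For $1\le i<j\le5$, let

$$
\mathit{Frac}_{i/j}=\mathit{Test}_{\{k\,:\,60j\mid k\}}\;\mathit{Mul}_j\,\mathit{Mul}_{j-1}\cdots\mathit{Mul}_{i+1}.
$$

If $k=60ju$, then the exponent before $\mathit{Mul}_h$ is $60hu$. This is divisible by $h^2$ because $h\mid60$. Thus $\mathit{Frac}_{i/j}$ computes $k\mapsto ki/j$ on the positive multiples of $60j$.

**Counter machines.** A two-counter machine is a finite directed graph whose edges increment a counter, decrement a positive counter, or test a counter for zero. By [8], there is such a machine for which halting from counter values $(n,0)$ is undecidable. We may assume that it clears both counters before halting.

Reverse its edges and exchange increments with decrements. This gives a fixed machine $\mathcal M$, with states $s_0$ and $s_f$, for which

$$E=\{n:(s_0,0,0)\to^*(s_f,n,0)\}$$

is undecidable.

We represent counter values $(c_1,c_2)$ by any exponent

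$$k=60\cdot2^{c_1}3^{c_2}u,\qquad \gcd(u,6)=1 .$$

Each edge of $\mathcal M$ is replaced by a program as follows.

| Operation | Counter 1 | Counter 2 |
|---|---|---|
| increment | $\mathit{Frac}_{2/5}$ | $\mathit{Frac}_{3/5}$ |
| decrement | $\mathit{Frac}_{1/2}$ | $\mathit{Frac}_{1/3}$ |
| zero test | $\mathit{Test}_{\{k\,:\,120\nmid k\}}$ | $\mathit{Test}_{\{k\,:\,180\nmid k\}}$ |

A decrement or zero test has an exact execution precisely when the corresponding edge is enabled. An increment has one precisely when $5\mid u$, and it replaces $u$ by $u/5$. In all cases, the represented counters are updated correctly.

Let $P$ be the program obtained by this substitution from the regular set of paths from $s_0$ to $s_f$. Put

$$
W=\mathit{Inc}^*\;\mathit{Test}_{\{60u\,:\,\gcd(u,6)=1\}}\;P,
\qquad k_n=60\cdot2^n .
$$

Suppose that $n\in E$, witnessed by a run with $i$ increments. The prefix of $W$ can choose $u=5^i$. The simulation of the run is then exact and ends in $z_{k_n}$.

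Conversely, suppose that $w\in W$ maps $z_1$ to a rational multiple of $z_{k_n}$. Every $A$ in $w$ is directly preceded by an $S$, so the execution is exact by Lemma 1. It therefore simulates a run of $\mathcal M$ from $(s_0,0,0)$ to some $(s_f,c_1,c_2)$, and ends in a pair $z_k$ representing $(c_1,c_2)$. Since $z_k$ is proportional to $z_{k_n}$, we have $k=k_n$. Hence $c_1=n$ and $c_2=0$. This establishes our main technical result.

**Theorem 1.** For every $N\ge2$, the fixed program $W$ and the undecidable set $E$ have the property that the following are equivalent for all $n\ge0$.

1. $n\in E$.
2. Some word of $W$ has an exact execution from $z_1$ to $z_{k_n}$.
3. Some word of $W$ maps $z_1$ to a rational multiple of $z_{k_n}$. □

## 5 Equivalence Queries

In this section, we turn $W$ into a register automaton and derive the consequences for testing. We then show that one register is not enough for undecidability.

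**Two registers.** Take $N=2$, and replace $B_{-2}$ by $B_{-1}B_{-1}$. Given $n$, construct a deterministic finite automaton for the program $W S^{k_n}A_{-1}$. The suffix $S^{k_n}A_{-1}$ produces $x=0$ exactly when it is applied to a multiple of $z_{k_n}$.

The RA $\mathcal A_n$ has seven actions: the five instructions, *init*, and *end*. It first reads *init* twice and then follows the finite automaton. From a final state of that automaton, *end* leads to the only accepting location. The guards and assignments are as follows.

| Action | Guard | Assignment |
|---|---|---|
| first *init* | $p+p\ne p$ | $y:=p$ |
| second *init* | $y+y=p$ | $x:=p$ |
| $A_1$ | $x+y=p$ | $x:=p$ |
| $A_{-1}$ | $p+y=x$ | $x:=p$ |
| $B_1$ | $x+y=p$ | $y:=p$ |
| $B_{-1}$ | $p+x=y$ | $y:=p$ |
| $S$ | $p+p=x$ | $x:=p$ |
| *end* | $p+x=p$ | none |

Each guard is a single literal, so its negation is also a guard. Negated guards and all unspecified actions lead to a rejecting sink. Thus $\mathcal A_n$ is deterministic.

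In an accepting run, the registers are initialized to $d\,z_1$ for some $d\ne0$. They then undergo a word of $WS^{k_n}A_{-1}$ and end with $x=0$. By linearity, condition 3 of Theorem 1 holds. Conversely, condition 2 gives an accepted word with $d=1$ in which all data values are integers. Over either domain, $\mathcal A_n$ therefore accepts some word if and only if $n\in E$.

**Theorem 2.** For $\mathcal D\in\{\mathbb Z,\mathbb Q\}$, emptiness of deterministic two-register RAs over $\langle\mathcal D,\{+\}\rangle$ is undecidable. Hence equivalence queries for such targets are undecidable, even if the target is given explicitly and the hypothesis is the one-location RA that rejects everything. □

**Testing depth.** Whether $\mathcal A_n$ accepts a word of at most a given length can be decided by trying finitely many instruction words. A computable bound on the length of its shortest accepted word would therefore decide $E$.

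Now suppose that an algorithm receives a bound $s$ on the number of locations, makes finitely many membership tests, and always outputs a correct model. Answer all its tests with "reject". These answers describe the empty language, so the algorithm halts, and the length $F(s)$ of its longest test is computable. By the preceding paragraph, some nonempty $\mathcal A_n$, say with $s$ locations, accepts no word of length at most $F(s)$. The algorithm gives the same output for this target and for the empty one, a contradiction.

**Corollary 1.** Consider deterministic two-register RAs over $\langle\mathcal D,\{+\}\rangle$ with seven actions. For every computable $F$, one of them, with $s$ locations, accepts some word but none of length at most $F(s)$. No algorithm learns all of them exactly from a bound on the number of locations and finitely many membership tests. □

The second statement covers every learner whose tree queries and equivalence queries are realized by black-box testing.

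**One register.** Let $\mathcal A$ and $\mathcal A'$ be deterministic one-register RAs over $\langle\mathcal D,\{=,<,+\}\rangle$. Clearing denominators preserves all guards, so we may assume $\mathcal D=\mathbb Q$. Run the automata in parallel, with registers $x$ and $x'$. A location without a register is given an unused one, initially $0$. We simulate this product by a nondeterministic machine with one integer counter.

For nonzero $a,b$ of the same sign, define

$$\delta(a,b)=\lfloor\log_2(a/b)\rfloor+\lceil\log_2(a/b)\rceil .$$

An atom $a+b=c$ in at most two variables says that a variable is zero, or that one is twice the other. A guard over $p,x$ is therefore determined by their signs and, when it is defined, by $\delta(p,x)$ truncated to $[-3,3]$.

The machine keeps both locations and both signs in its finite control. Its counter holds $c=\delta(x,x')$, or $0$ if this is undefined. To simulate a step, it guesses the action and the sign of $p$.

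*Case 1: $p,x,x'$ have the same nonzero sign.* Put $d=\delta(p,x)$ and $d'=\delta(p,x')$. Adding logarithms and using the density of $\mathbb Q$ shows that the possible pairs $(d,d')$ are exactly those with

$$
\begin{cases}
d'=c+d & \text{if $c$ or $d$ is even},\\
|d'-c-d|\le1 & \text{if both are odd}.
\end{cases}
$$

In particular, they depend only on $c$. There are four kinds of update.

- If only $\mathcal A$ stores $p$, the new counter value is $d'$. The machine adds a guessed $d$ one unit at a time, recording its parity and truncation. It then applies an allowed correction and reads the truncation of $d'$. This suffices to evaluate both guards.
- If only $\mathcal A'$ stores $p$, the procedure is symmetric, since $\delta(x',x)=-c$.
- If both store $p$, the machine follows the first procedure and then empties the counter.
- If neither stores $p$, the counter is unchanged. Whether a given pair of truncations is possible is a Presburger condition on $c$. It can thus be checked using fixed thresholds and residues.

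*Case 2: otherwise.* At most one of $\delta(p,x)$, $\delta(p,x')$, and $\delta(x,x')$ is defined. If it involves $p$, it can be any integer. The machine guesses it, evaluates the guards, and keeps the value with the appropriate sign if the new register pair needs it. If no defined value involves $p$, the signs determine the guards, and the counter is either kept or emptied.

The automata differ exactly when this machine can reach a pair of locations of which just one is accepting. Control-state reachability is decidable for one-counter machines, as they are special pushdown automata. This gives the matching upper bound.

**Theorem 3.** For $\mathcal D\in\{\mathbb Z,\mathbb Q\}$, equivalence of two deterministic one-register RAs over $\langle\mathcal D,\{=,<,+\}\rangle$ is decidable. □

## 6 Matrix Groups

We now use Theorem 1 with arbitrary $N$. A *rational subset* of a group is the set of products along the accepting paths of a finite automaton labeled by group elements.

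Let $G$ be finitely generated, with $\mathrm{SL}_2(\mathbb Z)\le G\le\mathrm{GL}_2(\mathbb Q)$. By the Smith normal form, every element of $G$ can be written as $r\,U\operatorname{diag}(1,q)\,V$. Here $r>0$ is rational, $q\ne0$ is an integer, and $U,V\in\mathrm{SL}_2(\mathbb Z)$. It follows that $r\operatorname{diag}(1,q)\in G$.

**The decidable case.** Suppose that $|q|=1$ for every element of $G$. Then $G$ lies in the product of $\mathrm{GL}_2(\mathbb Z)$ and a finitely generated group of positive scalars. This product is isomorphic to $\mathrm{GL}_2(\mathbb Z)\times\mathbb Z^i$ for some $i$, where rational subset membership is decidable [5]. In this case, the two diagonal entries of every diagonal matrix in $G$ have the same absolute value.

**The undecidable case.** Otherwise, $G$ contains $r\operatorname{diag}(1,q)$ with $|q|\ge2$. Let $\Delta$ be its square, and put $N=q^2$. On column vectors, the instructions act as

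$$
A_a=\begin{pmatrix}1&a\\0&1\end{pmatrix},\qquad
B_b=\begin{pmatrix}1&0\\b&1\end{pmatrix},\qquad
S=\begin{pmatrix}1/N&0\\0&1\end{pmatrix}.
$$

The first two belong to $G$, and $\Delta=\lambda S$ with $\lambda=r^2N$.

Let $o=(0,1)^{\mathsf T}$, so that $A_1^N$ maps $o$ to $z_1$. Let $X$ be the set of matrices of the words of the program $A_1^NW$, with $\Delta$ used in place of $S$. Regular languages are closed under reversal, so $X$ is a rational subset of $G$. Define

$$
R=X\,\{\Delta^{-1}\}^*\,\{B_1,B_{-1}\}^*,
\qquad
C_n=\begin{pmatrix}1&N^{k_n}\\0&1\end{pmatrix}.
$$

Then $C_n\in G$ and $C_no=z_{k_n}$. We claim that $C_n\in R$ if and only if $n\in E$.

The matrices $\Delta^{-1}$ and $B_{\pm1}$ preserve the line through $o$. If $C_n\in R$, some element of $X$ therefore maps $o$ to a multiple of $z_{k_n}$. By Theorem 1, $n\in E$.

If $n\in E$, some word of $A_1^NW$ has a matrix $M$ with $Mo=z_{k_n}$. Let $t$ count its occurrences of $S$, so that $\lambda^tM\in X$. The inverse of every instruction is an integer matrix. Hence $M^{-1}C_n$ is an integer matrix that fixes $o$ and has determinant $N^t$. For some $c\in\mathbb Z$,

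$$
M^{-1}C_n=\begin{pmatrix}N^t&0\\c&1\end{pmatrix}=S^{-t}B_1^{\,c}.
$$

Thus $C_n=(\lambda^tM)\Delta^{-t}B_1^{\,c}\in R$. This proves the claim, and with it the criterion suggested in [5].

**Theorem 4.** Let $G$ be a finitely generated group with $\mathrm{SL}_2(\mathbb Z)\le G\le\mathrm{GL}_2(\mathbb Q)$. If $G$ contains $\operatorname{diag}(r_1,r_2)$ with $|r_1|\ne|r_2|$, then some fixed rational subset of $G$ has undecidable membership. Otherwise, rational subset membership in $G$ is decidable. In particular, it is undecidable in $\mathrm{SL}_2(\mathbb Z[1/q])$ for every prime $q$. □

## 7 Conclusions

For deterministic register automata over $\mathbb Z$ or $\mathbb Q$ with addition and no constants, equivalence becomes undecidable at exactly two registers, with or without order. From that point on, the bounded exploration used in [2] cannot be made complete by any depth computed from the size of the target. Access to the target's source code does not make the queries decidable either.

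Our lower bound uses the guard $p+p=x$, so it does not cover sums restricted to distinct variables. Our upper bound does not cover one register together with constants. These two classes are natural places to look for arithmetic models that admit an exact teacher.
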